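\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Klin}{\mathcal{K}_{\mathrm{lin}}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of the PIE Stability Test for Scalar Quadratic PDEs Using Green's Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jagt, Seiler and Peet have given a stability test for scalar quadratic Partial Differential Equations (PDEs) on a bounded interval, with bounded coefficients, well-posed linear boundary conditions, and no highest-order derivative in the quadratic terms. If an operator $\mcl P$ satisfies two inequalities and one kernel equation, then every classical solution decays exponentially in $L_2$. Their proof converts the PDE to a Partial Integral Equation (PIE) and develops piecewise formulae for tensor products, compositions and inner products of integral operators. In this paper, we prove the same theorem, with the same constants, without that calculus. We observe that the kernel in the test is the cubic term of the energy balance, symmetrized and evaluated on three Green's functions. Since every state is a superposition of Green's functions, one integration shows that the cubic term vanishes. The proof is self-contained, and applies to any bounded self-adjoint $\mcl P$ that satisfies the three conditions.
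\end{abstract}

\section{INTRODUCTION}

In this paper, we revisit a Lyapunov test for global stability of quadratic Partial Differential Equations (PDEs). Along solutions of such a PDE, the derivative of a quadratic Lyapunov functional has a quadratic part and a cubic part, and it can be negative for all states only if the cubic part is zero. As an illustration, take Burgers' equation with a reaction term,
\begin{equation}\label{eq:burgers}
u_t=u_{ss}+ru-uu_s,\qquad u(t,0)=u(t,1)=0 .
\end{equation}
For the functional $\|u\|^2$, the cubic part is $-2\int_0^1u^2u_s\,ds$, which the Boundary Conditions (BCs) force to vanish. However, to search over functionals $\ip{u}{\mcl Pu}$ by computer, one needs to express this cancellation as an explicit constraint on $\mcl P$.

Jagt, Seiler and Peet~\cite{JSP} found such a constraint, using the Partial Integral Equation (PIE) framework of~\cite{SDWP}. Their main result, \cite[Thm.~13]{JSP}, states that this constraint and two operator inequalities imply exponential decay. Its proof rests on five earlier results in that paper. Lemma~3, quoted from~\cite{SDWP}, recovers the state from its highest derivative. Proposition~6 gives a product rule for Partial Integral (PI) operators, and Lemma~8 shows that the PDE and the PIE are equivalent. Proposition~10 computes the composition of a PI operator with a tensor product, and Proposition~12 rewrites an inner product as a single triple integral. Each of the three propositions has its own appendix, in which iterated integrals are split and reordered according to the relative position of up to four variables.

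Subsequent work by Richardson, Jagt, Peet and Papachristodoulou~\cite{RJPP} extends the framework to local stability of polynomial PDEs. The closest result to our argument is their vectorization formula~\cite[Defn.~7, Lem.~4]{RJPP}, which expresses the integral of a product of PI operators through integrals of products of their kernels. It is stated for polynomial parameters, with a separate expression for each ordering of the variables.

For ordinary differential equations, on the other hand, the argument is brief and well known. A quadratic nonlinearity conserves energy exactly when certain three-term sums of its coefficients vanish~\cite{SN,LHHS}, and weighted energies are treated in~\cite{GPB,BLSH}. Similarly, the passage between a kernel on an ordered simplex and a symmetric kernel on a cube is standard for Volterra series~\cite[Ch.~1]{Rugh}.

Here we show that these two ideas suffice to prove~\cite[Thm.~13]{JSP}, once the Green's functions of the boundary value problem are used in place of a basis. The new step is Eqn.~\eqref{eq:G}, a single formula for the kernel in the constraint that does not depend on the ordering of its variables. With it, Propositions~6, 10 and~12 and Lemma~8 of~\cite{JSP} are no longer needed. The test itself and the closing Lyapunov estimate are those of~\cite{JSP}. The construction of the Green's functions is classical, and we include it so that the proof is complete.

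\section{Problem Formulation}

\subsection{Notation}

All functions are real-valued, and $\Omega=[a,b]$ is a bounded interval. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2=L_2[\Omega]$, and $H_N$ for the Sobolev space of order $N$ on $\Omega$. For self-adjoint operators, $\mcl P\succeq\mcl Q$ means $\ip{v}{\mcl Pv}\ge\ip{v}{\mcl Qv}$ for all $v\in L_2$. Multiplication by $c\in L_\infty$ is denoted by $\mcl M_c$. The ordered simplices are
\[
\Delta_2:=\{(\theta,\eta)\in\Omega^2\mid\eta<\theta\},\qquad
\Delta_3:=\{(s,\theta,\eta)\in\Omega^3\mid\eta<\theta<s\}.
\]

\subsection{Objectives and Approach}

For $N\ge1$ and $\alpha_i,\beta_{ij}\in L_\infty[\Omega]$, we study the PDE
\begin{equation}\label{eq:PDE}
\textbf{PDE:}\qquad
\partial_tu=\sum_{i=0}^{N}\alpha_i\,\partial_s^iu+\sum_{0\le j\le i<N}\beta_{ij}\,\partial_s^iu\,\partial_s^ju .
\end{equation}
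A matrix $B\in\R^{N\times2N}$ specifies the BCs through
\begin{gather*}
\textbf{BCs:}\qquad u(t)\in X_B:=\{u\in H_N\mid\Gamma u=0\},\\
\Gamma u:=B\,\bigl[u(a),\dots,\partial_s^{N-1}u(a),\,u(b),\dots,\partial_s^{N-1}u(b)\bigr]^T .
\end{gather*}
The nonlinear term in~\eqref{eq:PDE} equals $\frac12q(u,u)$, where $q$ is the symmetric bilinear map
\begin{equation}\label{eq:q}
q(f,h):=\sum_{0\le j\le i<N}\beta_{ij}\bigl(\partial_s^if\,\partial_s^jh+\partial_s^ih\,\partial_s^jf\bigr).
\end{equation}

The main task is to show that the equality constraint of~\cite{JSP} implies $\ip{\mcl Pu}{q(u,u)}=0$ on $X_B$. In finite dimensions, we would expand $u=\sum_iv_ig_i$ in a basis, and obtain
\[
\ip{\mcl Pu}{q(u,u)}=\sum_{i,j,k}G_{ijk}v_iv_jv_k,\qquad G_{ijk}:=\ip{\mcl Pg_i}{q(g_j,g_k)} .
\]
This sum is zero whenever $G_{ijk}+G_{jik}+G_{kij}=0$ for all $i\ge j\ge k$. We follow the same route with a continuous index. Section~\ref{sec:green} provides the expansion $u=\int_\Omega g_\theta\,v(\theta)\,d\theta$. Section~\ref{sec:ops} recalls the operators in which the test is stated. Section~\ref{sec:proof} identifies the constraint with the three-term condition, and deduces the theorem.

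\section{An Expansion of the PDE State in Green's Functions}\label{sec:green}

We first specify the solutions and BCs under consideration.

\begin{defn}[Classical Solution]
A classical solution of~\eqref{eq:PDE} is a differentiable map $u:[0,\infty)\to L_2$ such that, at every $t\ge0$, we have $u(t)\in X_B$ and~\eqref{eq:PDE} holds in $L_2$.
\end{defn}

\begin{defn}[Well-Posed BCs]
The matrix $B$ is well-posed if $X_B$ contains no nonzero polynomial of degree less than $N$.
\end{defn}

Every $B$ admitted in~\cite{JSP} is well-posed in this sense. Indeed, the test there is stated in terms of a linear operator $\mcl T$ with $u=\mcl T\partial_s^Nu$ on $X_B$, and this identity excludes such polynomials. The next lemma constructs $\mcl T$. It is classical, and versions of it appear in~\cite{SDWP} and~\cite[Cor.~6]{JP}.

\begin{lem}\label{lem:green}
If $B$ is well-posed, then $\partial_s^N:X_B\to L_2$ has an inverse $\mcl T$. Moreover, there are functions $g_\theta\in H_{N-1}$, $\theta\in(a,b)$, such that
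\begin{equation}\label{eq:green}
(\partial_s^j\mcl Tv)(s)=\int_\Omega\partial_s^jg_\theta(s)\,v(\theta)\,d\theta,\qquad v\in L_2,\quad 0\le j<N .
\end{equation}
Each $\partial_s^jg_\theta(s)$ is a polynomial in $(s,\theta)$ on either side of the line $s=\theta$, and hence is bounded.
\end{lem}
\begin{IEEEproof}
The map $\Gamma$ is injective on polynomials of degree less than $N$, so it maps them bijectively onto $\R^N$. Let $\Lambda$ be the inverse of this bijection. Set $h_\theta(s):=(s-\theta)^{N-1}/(N-1)!$ for $s>\theta$ and $h_\theta(s):=0$ otherwise. As $h_\theta$ is smooth near $a$ and $b$, we may define
\[
g_\theta:=h_\theta-\Lambda\Gamma h_\theta ,
\]
which has the stated piecewise polynomial form. Given $v\in L_2$, let $f\in H_N$ be its $N$-fold integral from $a$. Cauchy's formula for repeated integration reads $\partial_s^jf(s)=\int_\Omega\partial_s^jh_\theta(s)v(\theta)\,d\theta$ for $j<N$. Taking $s=a,b$ gives $\Gamma f=\int_\Omega(\Gamma h_\theta)v(\theta)\,d\theta$. The solutions of $\partial_s^Nu=v$ differ from $f$ by polynomials of degree less than $N$, so exactly one lies in $X_B$, namely $\mcl Tv:=f-\Lambda\Gamma f$. Substituting the two integrals yields~\eqref{eq:green}.
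\end{IEEEproof}

\paragraph*{\textbf{Example}}
For~\eqref{eq:burgers}, we have $N=2$ and $g_\theta(s)=\max\{s-\theta,0\}-s(1-\theta)$.

\section{The Operators of the PIE Representation}\label{sec:ops}

We now recall the definitions needed to state the test. In~\cite{JSP}, each kernel is listed piece by piece. We write it as one function, and indicate below how the pieces are read off.

A 2-PI operator is an integral operator on $L_2$ with a kernel in $L_2[\Omega^2]$. The class $\Pi_3$ consists of sums of a 2-PI operator and a multiplier $\mcl M_c$, so its members are bounded.

\begin{defn}[$\Pi_{2^2}$, Tensor Product, and $\Klin$]\label{defn:ops}
The class $\Pi_{2^2}$ consists of the operators $\mcl G:L_2[\Omega^2]\to L_2$ of the form
\[
(\mcl Gw)(s)=\int_{\Delta_2}G(s,\theta,\eta)\,w(\theta,\eta)\,d\eta\,d\theta,\qquad G\in L_2[\Omega\times\Delta_2].
\]
For 2-PI operators $\mcl E,\mcl F$ with bounded kernels $E,F$, the operator $\mcl E\otimes\mcl F\in\Pi_{2^2}$ has kernel
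\begin{equation}\label{eq:tensor}
E(s,\theta)F(s,\eta)+E(s,\eta)F(s,\theta).
\end{equation}
For $\mcl G\in\Pi_{2^2}$ with kernel $G$, the functional $\Klin[\mcl G]$ on $L_2[\Omega^3]$ is $w\mapsto\int_{\Delta_3}Kw$, where
\begin{equation}\label{eq:K}
K(s,\theta,\eta):=G(s,\theta,\eta)+G(\theta,s,\eta)+G(\eta,s,\theta).
\end{equation}
\end{defn}

These are Definitions~4, 5 and~11 of~\cite{JSP}. The parameters $E_1,E_2$ used there are the restrictions of $E$ to $\theta<s$ and $s<\theta$. The parameters $G_1,G_2,G_3$ are the restrictions of $G$ to $\eta<\theta<s$, to $\eta<s<\theta$, and to $s<\eta<\theta$. Restricting~\eqref{eq:tensor} to these three regions gives the three lines of~\cite[Defn.~5]{JSP}. On $\Delta_3$, the three terms of~\eqref{eq:K} are values of $G_1$, $G_2$ and $G_3$, in that order, as in~\cite[Defn.~11]{JSP}. An integral operator determines its kernel almost everywhere (a.e.), so $\Klin[\mcl G]$ does not depend on how that kernel is computed.

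Finally, for well-posed $B$, let $\mcl T$ be as in Lemma~\ref{lem:green} and put $\mcl R_j:=\partial_s^j\mcl T$ for $0\le j\le N$. The remaining operators that~\cite{JSP} associates with the PDE are
\begin{equation}\label{eq:AB}
\mcl A:=\sum_{i=0}^N\mcl M_{\alpha_i}\mcl R_i,\qquad
\mcl B:=\sum_{0\le j\le i<N}\mcl M_{\beta_{ij}}[\mcl R_i\otimes\mcl R_j].
\end{equation}

\section{A Proof of the Stability Test}\label{sec:proof}

With the definitions in place, we show that the equality constraint removes the cubic term.

\begin{prop}\label{prop:cubic}
Let $B$ be well-posed, and let $\mcl P$ be bounded and self-adjoint on $L_2$. Then $\mcl T^*\mcl P\mcl B\in\Pi_{2^2}$. If $\Klin[\mcl T^*\mcl P\mcl B]=0$, then $\ip{\mcl Pu}{q(u,u)}=0$ for all $u\in X_B$.
\end{prop}
\begin{IEEEproof}
By~\eqref{eq:green}, the kernel of $\mcl R_j$ is $\partial_s^jg_\theta(s)$ for $j<N$. Comparing~\eqref{eq:tensor} and~\eqref{eq:AB} with~\eqref{eq:q}, we see that $\mcl B$ has the bounded kernel $q(g_\theta,g_\eta)(s)$. The case $j=0$ also gives $(\mcl T^*\mcl Pf)(s)=\ip{\mcl Pg_s}{f}$ for $f\in L_2$. Hence, by Fubini's theorem, $\mcl T^*\mcl P\mcl B$ has the kernel
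\begin{equation}\label{eq:G}
\boxed{\;G(s,\theta,\eta)=\ip{\mcl Pg_s}{q(g_\theta,g_\eta)}.\;}
\end{equation}
This formula defines a bounded function on all of $(a,b)^3$, which is continuous by dominated convergence. In particular, $\mcl T^*\mcl P\mcl B\in\Pi_{2^2}$, and~\eqref{eq:K} defines $K$ on the whole cube.

Since $G$ is symmetric in its last two arguments, $K$ is symmetric in all three. The constraint says that $K=0$ a.e.\ on $\Delta_3$, so by symmetry $K=0$ a.e.\ on $\Omega^3$. Now let $u=\mcl Tv$, and integrate $K$ against $v(s)v(\theta)v(\eta)$. The three terms of~\eqref{eq:K} contribute equally, and therefore
\begin{align*}
0&=\int_{\Omega^3}\ip{\mcl Pg_s}{q(g_\theta,g_\eta)}v(s)v(\theta)v(\eta)\,d\eta\,d\theta\,ds\\
&=\int_\Omega\ip{\mcl Pg_s}{q(u,u)}v(s)\,ds
=\ip{v}{\mcl T^*\mcl Pq(u,u)}=\ip{\mcl Pu}{q(u,u)} .
\end{align*}
The second equality uses Fubini's theorem and~\eqref{eq:green}, applied to each factor in~\eqref{eq:q}.
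\end{IEEEproof}

The stability test now follows from the usual energy estimate. Taking $\mcl P\in\Pi_3$ below gives exactly~\cite[Thm.~13]{JSP}.

\begin{thm}\label{thm:main}
Let $\alpha_i,\beta_{ij}\in L_\infty[\Omega]$, let $B$ be well-posed, and let $\mcl T,\mcl A,\mcl B$ be given by Lemma~\ref{lem:green} and~\eqref{eq:AB}. Assume that $\epsilon,\delta>0$ and a bounded self-adjoint operator $\mcl P$ on $L_2$ satisfy
\begin{equation}\label{eq:LPI}
\mcl P\succeq\epsilon I,\qquad
\mcl A^*\mcl P\mcl T+\mcl T^*\mcl P\mcl A\preceq-\delta\,\mcl T^*\mcl T,\qquad
\Klin[\mcl T^*\mcl P\mcl B]=0 .
\end{equation}
If $\mu$ is the operator norm of $\mcl P$, then every classical solution of~\eqref{eq:PDE} obeys
\[
\|u(t)\|^2\le\frac{\mu}{\epsilon}\,\|u(0)\|^2\,e^{-\frac{\delta}{\mu}t},\qquad t\ge0 .
\]
\end{thm}
\begin{IEEEproof}
The function $V(t):=\ip{u(t)}{\mcl Pu(t)}$ is differentiable, and $\epsilon\|u\|^2\le V\le\mu\|u\|^2$. Fix $t$ and put $v:=\partial_s^Nu(t)$. Then $u=\mcl Tv$, and the right-hand side of~\eqref{eq:PDE} is $\mcl Av+\frac12q(u,u)$. By Proposition~\ref{prop:cubic} and~\eqref{eq:LPI},
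\[
\dot V=2\ip{\mcl P\mcl Tv}{\mcl Av}+\ip{\mcl Pu}{q(u,u)}
=\ip{v}{(\mcl A^*\mcl P\mcl T+\mcl T^*\mcl P\mcl A)v}
\le-\delta\|u\|^2\le-\frac{\delta}{\mu}V .
\]
Thus $e^{\delta t/\mu}V(t)$ is nonincreasing, and $\epsilon\|u(t)\|^2\le V(t)\le\mu\|u(0)\|^2e^{-\delta t/\mu}$.
\end{IEEEproof}

We remark that $v$ is used only at one fixed time, so its regularity in $t$ plays no role and no notion of solution to the PIE is required. As in~\cite{JSP}, the theorem bounds classical solutions without asserting that they exist.

\section{Examples}

The proof is complete, but Eqn.~\eqref{eq:G} also allows the equality constraint to be checked by hand. The three examples of~\cite{JSP} all have $N\ge2$, BCs that include $u(0)=u(1)=0$, and a nonlinear term $u(\kappa u+\gamma u_s)$ with $\gamma\neq0$. In this setting $q(f,h)=2\kappa fh+\gamma(fh)'$. Each $g_\theta$ lies in $H_1$, and vanishes at both endpoints because $\Gamma g_\theta=0$. With $\rho(s):=e^{3\kappa s/\gamma}$ and $\phi(s):=e^{2\kappa s/\gamma}$, the product rule gives
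\[
\rho\,\bigl[f\,q(h,k)+h\,q(f,k)+k\,q(f,h)\bigr]=2\gamma\,(\rho fhk)',\qquad
\phi\,q(f,h)=\gamma\,(\phi fh)' .
\]
Both expressions integrate to zero when $f,h,k$ are Green's functions. By~\eqref{eq:K} and~\eqref{eq:G}, the equality constraint therefore holds for every operator
\begin{equation}\label{eq:family}
\mcl Pu=C_0\,\rho u+C_1\ip{\phi}{u}\phi,\qquad C_0,C_1\in\R .
\end{equation}

\subsection{Burgers' Equation}

For~\eqref{eq:burgers} we have $(\kappa,\gamma)=(0,-1)$, so~\eqref{eq:family} contains $\mcl P=I$. For $u=\mcl Tv$, the Poincar\'e inequality gives $2\ip{\mcl Tv}{\mcl Av}=2r\|u\|^2-2\|u_s\|^2\le-2(\pi^2-r)\|u\|^2$. If $r<\pi^2$, Theorem~\ref{thm:main} returns the familiar bound $\|u(t)\|\le e^{-(\pi^2-r)t}\|u(0)\|$ for classical solutions.

\subsection{Korteweg--de Vries Equation}

For $u_t=-u_{sss}+u(ru+6u_s)$ with $u(t,0)=u(t,1)=u_s(t,1)=0$, we have $(\kappa,\gamma)=(r,6)$, and~\eqref{eq:family} gives
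\[
\ip{u}{\mcl Pu}=C_0\int_0^1e^{rs/2}u(s)^2\,ds+C_1\Bigl(\int_0^1e^{rs/3}u(s)\,ds\Bigr)^2 .
\]
This is the family observed numerically in~\cite{JSP}, where the cancellation is verified analytically for the first term. The calculation above shows that the whole family satisfies the equality constraint. The two inequalities in~\eqref{eq:LPI} must still be checked for given $r$, $C_0$ and $C_1$.

\section{Conclusion}

We have given a short proof of the stability test of Jagt, Seiler and Peet for scalar quadratic PDEs of the form~\eqref{eq:PDE} with well-posed BCs. After the state is expanded in Green's functions, the equality constraint becomes the three-term condition for a nonlinearity to conserve a weighted energy, and the cubic term vanishes by symmetry. The piecewise formulae of~\cite{JSP} remain useful for assembling a semidefinite program from polynomial data, but the validity of the test does not depend on them.

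\begin{thebibliography}{9}

\bibitem{JSP}
D.~Jagt, P.~Seiler, and M.~Peet, ``A PIE representation of scalar quadratic PDEs and global stability analysis using SDP,'' arXiv:2303.16448, 2023.

\bibitem{SDWP}
S.~Shivakumar, A.~Das, S.~Weiland, and M.~Peet, ``Extension of the partial integral equation representation to GPDE input-output systems,'' arXiv:2205.03735, 2022.

\bibitem{RJPP}
C.~R. Richardson, D.~S. Jagt, M.~M. Peet, and A.~Papachristodoulou, ``Distributed sum-of-squares programming for local stability analysis of polynomial PDEs,'' arXiv:2604.01115, 2026.

\bibitem{SN}
M.~Schlegel and B.~R. Noack, ``On long-term boundedness of Galerkin models,'' \emph{J. Fluid Mech.}, vol.~765, pp.~325--352, 2015.

\bibitem{LHHS}
S.-C. Liao, A.~L. Heide, M.~S. Hemati, and P.~J. Seiler, ``A convex optimization approach to compute trapping regions for lossless quadratic systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~35, no.~6, pp.~2425--2436, 2025.

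\bibitem{GPB}
P.~Goyal, I.~Pontes Duff, and P.~Benner, ``Guaranteed stable quadratic models and their applications in SINDy and operator inference,'' arXiv:2308.13819, 2023.

\bibitem{BLSH}
D.~Bhattacharjee, S.-C. Liao, P.~J. Seiler, and M.~S. Hemati, ``Trapping regions for quadratic systems with generalized lossless nonlinearities,'' arXiv:2604.17027, 2026.

\bibitem{Rugh}
W.~J. Rugh, \emph{Nonlinear System Theory: The Volterra/Wiener Approach}. Johns Hopkins University Press, 1981.

\bibitem{JP}
D.~S. Jagt and M.~M. Peet, ``A state-space representation of linear multivariate PDEs and stability analysis using SDP,'' arXiv:2508.14840, 2025.

\end{thebibliography}

\end{document}
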